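# Short proofs for the local and global minimizers of the box-constrained ℓ₀ gradient model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Wu and Zeng described the minimizers of least squares with an ℓ₀ gradient penalty, box constraints and a fidelity parameter α > 0. We give short, self-contained proofs of their main results. The two with the longest proofs both follow from one Pythagorean identity, obtained by varying the gray levels of a local minimizer. The first says that distinct local minimizers have distinct energies when the forward matrix has full column rank and the data avoid a null set. The second bounds the nonzero gradients of global minimizers from below, and we improve its constant. We also prove that critical points are local minimizers and that the set of global minimizers is piecewise constant in α. For the latter result we correct the published formula at the breakpoints.

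**Keywords:** image restoration, ℓ₀ gradient regularization, box constraints, generic uniqueness, lower bound

## 1. Introduction

In image restoration one observes $f=A\underline u+\eta\in\mathbf R^M$ and wishes to estimate $\underline u$. Here $\underline u\in\mathbf R^N$ is an $n\times n$ image stored column by column, $N=n^2$, the matrix $A$ models the degradation, and $\eta$ is noise. A model that favors piecewise constant images is

$$
(\mathrm P)\qquad \min_{u\in X}\ \mathcal F(u):=\frac\alpha2\|Au-f\|^2+\mathcal R(u),\qquad X:=\{u:\ \underline b\le u[i]\le\bar b\ \text{ for all } i\},
$$

where $\alpha>0$ and $\mathcal R(u)$ counts the pixels at which the discrete gradient of $u$ is nonzero. The box $X$ is nonempty, and either bound may be infinite. Such penalties go back to the Potts prior [5] and are widely used for image smoothing [13].

For the penalty $\|u\|_0$ without constraints, Nikolova [6] characterized the local minimizers, bounded the nonzero entries of global minimizers from below, and studied generic uniqueness. Feng, Wu and Zeng [4] established the corresponding theory for (P). They handle the gradient and the box through block partitions, extension matrices and active sets. Their uniqueness proof compares explicit matrix formulas, and their lower bound is proved in eleven cases.

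Later work has generalized the equivalence between critical points and local minimizers [3, 15]. In particular, [3] proves it through subdifferential regularity and a sum rule. For proximal maps of box-constrained composite ℓ₀ penalties, [12, lemma 3.2] gives a non-explicit lower bound that is uniform over compact sets of data. We know of no later proof that covers the full distinct-energy theorem or the explicit lower bound of [4].

The paper [4] has four main results, and we prove all of them without using any statement from it.

- **Local minimizers** ([4, theorems 3.5 and 3.6]; theorem 3.1 below). They coincide with the critical points and with the solutions of finitely many convex problems independent of $\alpha$. Our proof computes no subdifferential and needs no sum rule.
- **Distinct energies** ([4, theorem 3.16]; theorem 3.4 below). For $f$ outside a closed null set, local minimizers $u,v$ of equal energy satisfy $Au=Av$. If $A$ has full column rank, this is the statement of [4].
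- **Lower bound** ([4, theorem 4.1]; theorem 4.1 below). We obtain the bound for global minimizers with the factor $(\sqrt5-1)/2$ replaced by $1$.
- **Dependence on $\alpha$** ([4, theorem 4.6 and proposition 4.8]; theorem 4.2 and proposition 4.3 below). We obtain the explicit solution path and, for full column rank and large $\alpha$, the error bound. Some statements printed in [4] need correction here; see remark 4.4.

The main simplification is lemma 3.2, which replaces the block and active-set calculus of [4]. Several other ingredients are borrowed. The proof that solutions of the convex subproblems are local minimizers is that of [3, 4, 6]. Viewing a local minimizer as a projection, and testing a global minimizer against a sparser competitor, are ideas found in [4, 6]. Earlier lower bounds under box constraints, for continuous penalties, are in [1]. Placing exceptional data in finitely many quadrics is also a known device [4, 6], [10, theorem 5], [11]. The solution path comes from the usual lower envelope of lines [2, 4, 7, 14].

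Section 2 fixes the notation. Sections 3 and 4 treat local and global minimizers, respectively. Section 5 works out an example, and section 6 concludes.

## 2. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|A\|_2$ for the spectral norm. The discrete gradient is

$$(\nabla u)[i]:=(u[i+n]-u[i],\ u[i+1]-u[i]),$$

where a difference is set to zero if the corresponding neighbor lies outside the image. Let $\mathbb B_i$ consist of pixel $i$ and those of its right and lower neighbors that exist. Then $(\nabla u)[i]=0$ exactly when $u$ is constant on $\mathbb B_i$. Put

$$\sigma(u):=\{i:(\nabla u)[i]\ne0\},\qquad \mathcal R(u)=\sharp\sigma(u),\qquad \mathcal H(u):=\frac\alpha2\|Au-f\|^2 .$$

For $\omega\subseteq\{1,\dots,N\}$, consider

$$(\mathrm Q_\omega)\qquad\min_{u\in K_\omega}\|Au-f\|^2,\qquad K_\omega:=\{u\in X:\sigma(u)\subseteq\omega\}.$$

The set $K_\omega$ is a nonempty convex polyhedron. Linear images of polyhedra are closed [8, theorem 19.3], so $(\mathrm Q_\omega)$ has a solution $u_\omega$. Since $\mathcal F(u_{\sigma(u)})\le\mathcal F(u)$ for every $u\in X$, the best of the finitely many $u_\omega$ solves (P). Thus global minimizers exist.

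Let $\psi$ equal $\mathcal F$ on $X$ and $+\infty$ elsewhere. A vector $p$ is a *Fréchet subgradient* at $u\in X$ if

$$\psi(v)\ge\psi(u)+\langle p,v-u\rangle+o(\|v-u\|)\quad\text{as }v\to u.$$

The point $u$ is *critical* if there are points $u_j\to u$ with $\psi(u_j)\to\psi(u)$ and Fréchet subgradients $p_j$ at $u_j$ with $p_j\to0$. This is the first-order condition $0\in\partial\psi(u)$ of [4, 9].

We use two further elementary facts. The squared distance from $y$ to an affine subspace is a polynomial in $y$ with gradient $2(y-\Pi y)$, where $\Pi$ is the orthogonal projection onto the subspace. The zero set of a nonzero polynomial has Lebesgue measure zero.

## 3. The local minimizer

### 3.1. Critical points and the problems $(\mathrm Q_\omega)$

**Theorem 3.1.** *For $u\in X$, the following are equivalent:*

*(a) $u$ is a local minimizer of* (P)*;*

*(b) $u$ is critical;*

*(c) $u$ solves $(\mathrm Q_{\sigma(u)})$;*

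*(d) $u$ solves $(\mathrm Q_\omega)$ for some $\omega$.*

*In particular, the set of local minimizers is the same for all $\alpha>0$.*

**Proof.** Nonzero gradients stay nonzero under small perturbations. Hence every $v$ close to $u$ satisfies

$$\sigma(v)=\sigma(u)\quad\text{or}\quad\mathcal R(v)\ge\mathcal R(u)+1.\tag{1}$$

(a)⇒(b). Take $u_j=u$ and $p_j=0$.

(b)⇒(c). Since $\mathcal H$ is continuous, $\mathcal R(u_j)\to\mathcal R(u)$. By (1), $\sigma(u_j)=\sigma(u)$ for large $j$. Let $v\in K_{\sigma(u)}$. The segment from $u_j$ to $v$ lies in $K_{\sigma(u)}$, where $\mathcal R\le\mathcal R(u_j)$. Convexity of $\mathcal H$ therefore gives

$$\psi(u_j+t(v-u_j))-\psi(u_j)\le t\,(\mathcal H(v)-\mathcal H(u_j)),\qquad0<t\le1.$$

Dividing by $t$ and letting $t\downarrow0$ yields $\langle p_j,v-u_j\rangle\le\mathcal H(v)-\mathcal H(u_j)$. Letting $j\to\infty$ yields $\mathcal H(u)\le\mathcal H(v)$.

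(c)⇒(d). Take $\omega=\sigma(u)$.

(d)⇒(a). Let $v\in X$ be so close to $u$ that (1) holds and $\mathcal H(v)>\mathcal H(u)-1$. In the first case of (1), $v\in K_\omega$, so $\mathcal F(v)\ge\mathcal F(u)$. In the second case, $\mathcal F(v)>\mathcal F(u)$. □

### 3.2. Varying the gray levels

Consider the finite list of equations

$$v[i]=v[j],\qquad v[i]=b\qquad(1\le i,j\le N,\ \ b\in\{\underline b,\bar b\}\cap\mathbf R).$$

For $u\in X$, let $L(u)$ be the set of all $v\in\mathbf R^N$ that satisfy every equation in the list satisfied by $u$. In other words, $L(u)$ is obtained by changing the gray levels of $u$ arbitrarily, except that a level equal to a bound stays fixed.

Each $L(u)$ is an affine subspace containing $u$. The family $\mathcal L:=\{L(u):u\in X\}$ is finite and does not depend on $f$.

**Lemma 3.2.** *Let $u$ be a local minimizer of* (P) *and let $v\in L(u)$. Then $\sigma(v)\subseteq\sigma(u)$ and*

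$$\|Av-f\|^2=\|Au-f\|^2+\|A(v-u)\|^2.\tag{2}$$

*In particular, $Au$ is the orthogonal projection of $f$ onto $AL(u)$.*

**Proof.** Pixels that are equal in $u$ are equal in $v$, which gives the inclusion. The same applies to $u_t:=u+t(v-u)\in L(u)$, so $\mathcal R(u_t)\le\mathcal R(u)$ for all $t\in\mathbf R$.

Pixels at a bound do not move with $t$, and the others start strictly between the bounds. Hence $u_t\in X$ for small $|t|$. Local minimality now forces $\mathcal H(u_t)\ge\mathcal H(u)$ for small $t$ of either sign. Therefore $\langle Au-f,A(v-u)\rangle=0$, which is (2). □

### 3.3. Strict local minimizers and their energies

**Proposition 3.3.** *A local minimizer $u$ is strict if and only if it is the only solution of $(\mathrm Q_{\sigma(u)})$. If $A$ has full column rank, all local minimizers are strict.*

**Proof.** If the solution is unique, both inequalities for $\mathcal F$ in the proof of (d)⇒(a), with $\omega=\sigma(u)$, are strict for $v\ne u$. If $v$ is a second solution, then $\mathcal F\le\mathcal F(u)$ on the segment from $u$ to $v$. Finally, full column rank makes $\mathcal H$ strictly convex. □

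**Theorem 3.4.** *Fix $A$, $X$ and $\alpha>0$. There is a closed set $Z\subset\mathbf R^M$ of measure zero such that, for $f\notin Z$, any two local minimizers $u,v$ with $\mathcal F(u)=\mathcal F(v)$ satisfy $Au=Av$.*

*Consequently, if $A$ has full column rank and $f\notin Z$, then distinct local minimizers have distinct energies, and* (P) *has exactly one global minimizer.*

**Proof.** Consider the finitely many polynomials

$$P(y)=\frac\alpha2\operatorname{dist}(y,AL)^2-\frac\alpha2\operatorname{dist}(y,AL')^2+k,\qquad L,L'\in\mathcal L,\quad k\in\{-N,\dots,N\}.$$

Let $Z$ be the union of the zero sets of those that are not identically zero. It is closed and has measure zero.

Let $f\notin Z$, and let $u,v$ be local minimizers of equal energy. Choose $L=L(u)$, $L'=L(v)$ and $k=\mathcal R(u)-\mathcal R(v)$. By lemma 3.2, $P(f)=\mathcal F(u)-\mathcal F(v)=0$. Since $f\notin Z$, the polynomial $P$ vanishes identically, and so does its gradient. By lemma 3.2 again, that gradient at $f$ equals

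$$\alpha(f-Au)-\alpha(f-Av)=\alpha(Av-Au).$$

Hence $Au=Av$. □

## 4. The global minimizer

### 4.1. A lower bound for the nonzero gradients

**Theorem 4.1.** *Let $u$ be a global minimizer of* (P)*. For every $i\in\sigma(u)$,*

$$\|(\nabla u)[i]\|\ge\theta:=\min\left\{\frac1{\sqrt{\alpha N}\,\|A\|_2},\ \frac{\bar b-\underline b}{\sqrt2}\right\},$$

*with the convention $1/0=+\infty$.*

**Proof.** Let $S$ be the set of values of $u$ on $\mathbb B_i$, and let $d:=\max S-\min S$. Writing $(\nabla u)[i]=(x,y)$, we have

$$d\le|x|+|y|\le\sqrt2\,\|(\nabla u)[i]\|.$$

It therefore suffices to prove $d\ge\sqrt2\,\theta$. If $S$ contains both bounds, then $d=\bar b-\underline b$ and we are done.

Otherwise choose $s\in S$, taking the bound if $S$ contains one. Merge the levels in $S$ throughout the image:

$$v[j]:=\begin{cases}s,&u[j]\in S,\\ u[j],&u[j]\notin S.\end{cases}$$

Then $v\in X\cap L(u)$, and each pixel has moved by at most $d$. Since $v$ is constant on $\mathbb B_i$, lemma 3.2 gives $\sigma(v)\subseteq\sigma(u)\setminus\{i\}$. By global minimality and (2),

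$$0\le\mathcal F(v)-\mathcal F(u)\le\frac\alpha2\|A(v-u)\|^2-1\le\frac\alpha2\|A\|_2^2\,Nd^2-1 .$$

Thus $d\ge\sqrt2/(\sqrt{\alpha N}\,\|A\|_2)$. □

The number $\theta$ is independent of $f$ and nonincreasing in $\alpha$. The bound of [4] has the same form, with numerator $(\sqrt5-1)/2<1$ in the first term, so it follows from theorem 4.1.

### 4.2. Dependence on the parameter α

Fix $A$, $f$ and $X$. Write $\mathcal J(\alpha)$ for the optimal value of (P) and $\mathcal U^g(\alpha)$ for its set of global minimizers.

By theorem 3.1, the local minimizers do not depend on $\alpha>0$, and $\|Au-f\|^2$ takes finitely many values on them. Let $c_k$ be the least of these values among local minimizers with $\mathcal R(u)=k$, and let $\mathcal C_k$ be the set of such minimizers attaining it. If there are none, put $c_k=+\infty$. A solution of $(\mathrm Q_\emptyset)$ shows that $c_0<\infty$. Define

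$$\mathbb K:=\{k:\ c_k<\infty,\ \ c_k<c_j\text{ for all }j<k\},\qquad\mathcal J_k(\alpha):=\frac{c_k}2\alpha+k.$$

For $k<j$ in $\mathbb K$, the line $\mathcal J_k$ is steeper than $\mathcal J_j$, and the two cross at $\phi(k,j):=2(j-k)/(c_k-c_j)$.

We use the recursion of [4]. Start from $\alpha_0=0$ and $k_0=0$. While $k_{t-1}<\max\mathbb K$, put

$$\alpha_t:=\min_{j\in\mathbb K,\ j>k_{t-1}}\phi(k_{t-1},j),\qquad\Lambda_t:=\operatorname*{arg\,min}_{j\in\mathbb K,\ j>k_{t-1}}\phi(k_{t-1},j),\qquad k_t:=\max\Lambda_t.$$

The recursion stops at some $T\ge0$ with $k_T=\max\mathbb K$. Set $\alpha_{T+1}=+\infty$.

**Theorem 4.2.** *We have $0=\alpha_0<\alpha_1<\dots<\alpha_T$. For $0\le t\le T$,*

$$\mathcal J=\mathcal J_{k_t}\ \text{ on }[\alpha_t,\alpha_{t+1}),\qquad\mathcal U^g=\mathcal C_{k_t}\ \text{ on }(\alpha_t,\alpha_{t+1}).$$

*For $1\le t\le T$,*

$$\mathcal U^g(\alpha_t)=\mathcal C_{k_{t-1}}\cup\bigcup_{k\in\Lambda_t}\mathcal C_k.\tag{3}$$

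*Thus $\mathcal J$ is continuous, nondecreasing and piecewise linear, and $\mathcal U^g$ is piecewise constant.*

**Proof.** Global minimizers exist and are local minimizers. So for $\alpha>0$ we have $\mathcal J(\alpha)=\min_k\mathcal J_k(\alpha)$, and $\mathcal U^g(\alpha)$ is the union of the $\mathcal C_k$ over the minimizing indices. An index $k\notin\mathbb K$ is never minimizing, because $c_j\le c_k$ for some $j<k$. Also $\mathcal J(0)=0=\mathcal J_0(0)$. It remains to identify the lowest of the lines $\mathcal J_k$, $k\in\mathbb K$.

We show by induction that $k_t$ is the largest index of a lowest line at $\alpha_t$. This holds for $t=0$, since $\mathcal J_k(0)=k$. Assume it for $t$.

A line with index $j<k_t$ is steeper than $\mathcal J_{k_t}$ and not below it at $\alpha_t$. It is therefore strictly above it on $(\alpha_t,\infty)$. A line with index $j>k_t$ is less steep and strictly above $\mathcal J_{k_t}$ at $\alpha_t$. It stays above until they cross at $\phi(k_t,j)>\alpha_t$.

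Hence $\alpha_{t+1}>\alpha_t$, and $\mathcal J_{k_t}$ is the only lowest line on $(\alpha_t,\alpha_{t+1})$. If $t<T$, the lowest lines at $\alpha_{t+1}$ are those indexed by $\{k_t\}\cup\Lambda_{t+1}$, and the largest of these indices is $k_{t+1}$. This completes the induction and gives all the formulas. □

**Proposition 4.3.** *Let $\alpha>\alpha_T$. Then $\mathcal U^g(\alpha)$ consists of those minimizers of $\|Au-f\|$ over $X$ for which $\mathcal R$ is least.*

*If $A^TA-\delta I$ is positive semidefinite for some $\delta>0$, then $\mathcal U^g(\alpha)$ is a single point $\bar u$, and*

$$\delta\|u-\bar u\|^2\le\|Au-f\|^2-\|A\bar u-f\|^2\qquad\text{for all }u\in X.$$

*In that case, a true image $\underline u\in X$ satisfies $\|\underline u-\bar u\|\le\|\eta\|/\sqrt\delta$.*

**Proof.** The minimizers of $\|Au-f\|$ over $X$ solve $(\mathrm Q_{\{1,\dots,N\}})$, so they are local minimizers of (P). Hence $\min_kc_k=\min_{u\in X}\|Au-f\|^2$. The least index attaining this minimum is $\max\mathbb K=k_T$, so the first claim follows from $\mathcal U^g(\alpha)=\mathcal C_{k_T}$.

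For $\bar u\in\mathcal U^g(\alpha)$ and $u\in X$, convexity of $X$ gives $\langle A\bar u-f,A(u-\bar u)\rangle\ge0$. Expanding the square,

$$\|Au-f\|^2-\|A\bar u-f\|^2\ge\|A(u-\bar u)\|^2\ge\delta\|u-\bar u\|^2,$$

which also proves uniqueness. □

**Remark 4.4.** These statements differ from the printed ones in three places, where the latter fail.

1. Formula (55) of [4] omits $\mathcal C_{k_{t-1}}$ from (3). The numerical section of [4] does include this set, and section 5 below shows that it is needed.
2. The description of minimizers in [4] is also stated at $\alpha=0$. There, however, every constant image in $X$ is a global minimizer, whether or not it lies in $\mathcal C_0$, and every point of $X$ is a local minimizer.
3. Formula (62) of [4] identifies $\mathcal U^g(\alpha)$ for large $\alpha$ with all least squares solutions in $X$. This holds for full column rank but not in general. For $A=0$, all of $X$ solves the least squares problem, while only constant images solve (P).

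## 5. An exactly solvable example

Let $n\ge2$, $A=I$, $X=[0,1]^N$ and $0<s\le1$. Put

$$f=(-(N-1)s,\ s,\dots,s)^T,\qquad w=(0,\ s,\dots,s)^T.$$

The mean of $f$ is zero, so $\mathcal C_0=\{0\}$. The image $w$ is the unique nearest point of $X$ to $f$, and $\sigma(w)=\{1\}$. Hence $\mathcal C_1=\{w\}$, $\mathbb K=\{0,1\}$ and $c_0-c_1=(N-1)s^2$. It follows that

$$\alpha_1=\frac2{(N-1)s^2},\qquad\Lambda_1=\{1\},\qquad\mathcal U^g(\alpha_1)=\{0,w\}.$$

So the set $\mathcal C_{k_{t-1}}$ cannot be dropped from (3), and the exceptional set in theorem 3.4 cannot be dispensed with.

At $\alpha=\alpha_1$ we also have

$$\|(\nabla w)[1]\|=\sqrt2\,s=\frac2{\sqrt{\alpha(N-1)}},\qquad\theta=\frac1{\sqrt{\alpha N}}.$$

Thus the order $(\alpha N)^{-1/2}$ in theorem 4.1 is sharp. The numerator $1$ cannot be replaced, for all $N$, by a constant greater than $2$.

## 6. Conclusions and discussion

A local minimizer of (P) is a least squares solution on the affine space obtained by varying its gray levels. Differentiating the resulting energy with respect to the data gives generic uniqueness for matrices of full column rank. Merging the levels around one pixel gives the lower bound for global minimizers.

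Sections 3 and 4 use only two properties of the gradient: it vanishes at $i$ exactly when $u$ is constant on $\mathbb B_i$, and the values on $\mathbb B_i$ differ by at most $\sqrt2\,\|(\nabla u)[i]\|$. The proofs therefore apply unchanged to periodic boundary conditions. The best numerator in theorem 4.1 lies between $1$ and $2$, and we have not determined it.
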